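# Sharp Efficiency Bounds for Four-Regime Segmented Regression with Many Gaussian Splitting Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least squares estimator of a boundary in the four-regime segmented regression model converges at rate $1/T$. We determine how far the constant in this rate can be improved. We assume independent observations, Gaussian errors, a fixed bounded jump, and splitting variables that are Gaussian on the boundary apart from a fixed number of coordinates. The sample size $T$ tends to infinity first, and then the number $d$ of free boundary coefficients. The local minimax error is then an explicit multiple of $d/T$, and a weighted centroid attains it. For every jump size, every least squares solution misses this bound by a factor bounded away from one. We also find the smallest volume of a confidence region. It is that of a ball whose radius is $e^{-1/2}+o(1)$ times the minimax error, whatever the jump size. Regions of fixed shape around either centroid, which are the target of a percentile bootstrap, are larger by a factor of at least $e^{d/2-o(d)}$.

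## 1. Introduction

Segmented regression fits separate linear models on regions whose boundaries are estimated from the data. When the regression function jumps across a boundary, the boundary can be located at rate $1/T$. The model is then nonregular. There is no Fisher information against which to judge an estimator, and maximum likelihood need not be efficient.

For a scalar threshold, Chan [3] derived the compound Poisson limit of the least squares estimator (LSE). A single hyperplane was treated in [10, 12, 22]. Yan and Chen [20] introduced the four-regime model, in which two hyperplanes may cross. They established the rate $1/T$, found the limit law of the centroid of the least squares solutions, and approximated this law by a smoothed regression bootstrap.

These results do not say how accurate an estimator or a confidence region could be. Bayes procedures are known to be asymptotically optimal in nonregular models [4, 9, 21], but their risk is an implicit functional of the limiting likelihood. Its best known evaluation concerns a scalar change point with a vanishing jump [18]. For a hyperplane in growing dimension, [14] obtained rates of order $d/T$ up to logarithmic factors.

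The closest exact results concern the perceptron. Opper and Haussler [15] calculated its Bayes error by the replica method. Barbier et al. [2] proved formulas for the Bayes error and the mutual information when the prior and the output channel are known and $T/d$ has a finite limit. Sending $T/d\to\infty$ in those formulas suggests the constants below. That order of limits is the reverse of the one in [20], and it gives neither local minimax bounds nor the behavior of least squares.

This study makes three contributions, all under Assumptions 1 and 2 and with $T\to\infty$ before $d\to\infty$.

1. We obtain the sharp local minimax constant for every fixed jump size, together with an estimator that attains it. Below this constant, the success probability of every estimator tends to zero.
2. We prove that least squares misses the constant, although it is maximum likelihood here. No rule for choosing a point of the solution set repairs this.
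3. We obtain the sharp volume bound for confidence regions and a region that attains it. Regions based on the limit law of the estimation error lose a further factor $\sqrt e$ in radius.

The main tool is the scale invariance of the limit experiment, by which enlarging the sample by a factor $1+\eta$ supplies exactly $d\log(1+\eta)$ units of information. This is an exact form of the $d/T$ information gain of learning theory [1, 8]. Combining information increments with Gaussian projections of the posterior is an idea of Reeves and Pfister [17], and our decorrelation step is a version of Montanari's [13].

Section 2 introduces the model. Section 3 treats estimation, Section 4 treats confidence regions, and Section 5 discusses limitations. All proofs are in the supplementary material (SM) that follows.

## 2. Model setup

We first fix notation. The Euclidean norm is $\|\cdot\|$, and $B_r$ is the ball of radius $r$ about the origin of $\mathbb R^d$. The *volume radius* of a set is $\operatorname{rad}(A)=\{\operatorname{vol}(A)/\operatorname{vol}(B_1)\}^{1/d}$. The standard normal density and distribution function are $\phi$ and $\Phi$.

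The four-regime model is
$$
Y_t=\sum_{i=1}^4X_t^\top\beta_{i0}\,\mathbf 1\{Z_t\in R_i(\gamma_0)\}+\varepsilon_t,\qquad t=1,\dots,T. \tag{2.1}
$$
The regimes $R_1,\dots,R_4$ correspond to the signs $(+,+),(-,+),(-,-),(+,-)$ of $q_1=Z_1^\top\gamma_{10}$ and $q_2=Z_2^\top\gamma_{20}$, with zero counted as negative. The first entry of each $\gamma_j$ equals one. An LSE $(\hat\beta,\hat\gamma_1,\hat\gamma_2)$ minimizes the mean squared residual $\mathbb M_T(\beta,\gamma_1,\gamma_2)$ over a compact product set that has the true free parameters in its interior.

We study the first boundary; the second is symmetric. Let $W\in\mathbb R^d$ be $Z_1$ without its first entry. The standardized jump across this boundary is
$$
a=\sigma^{-1}X^\top\{(\beta_{10}-\beta_{20})\mathbf 1(q_2>0)+(\beta_{40}-\beta_{30})\mathbf 1(q_2\le0)\}.
$$

**Assumption 1 (sampling).** For each $d$:

(i) The observations are i.i.d., and $\varepsilon\sim N(0,\sigma^2)$ is independent of the covariates. The vector $X$ is bounded, and $Z_1,Z_2$ are sub-Gaussian.

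(ii) There are $f>0$ and a probability law $\nu$ such that, on $\{|q_1|\le b\}$, the law of $(q_1,W,X,\mathbf 1(q_2>0))$ is within $O(b^2)$ of $f\,dq\otimes\nu$ in total variation as $b\to0$. Moreover, $\mathbb P(|q_2|\le b)=O(b)$ and $\mathbb P(|q_1|\le b,|q_2|\le b)=O(b^2)$.

(iii) Uniformly over the LSEs, $\hat\beta-\beta_0=O_p(T^{-1/2})$ and $\hat\gamma-\gamma_0=O_p(T^{-1})$.

**Assumption 2 (design on the boundary).** Under $\nu$, $W=(W^\circ,W^*)$, where $W^*\sim N(0,I_{d-k})$ is independent of $(W^\circ,a)$. The integer $k$ and the law of $(W^\circ,a)$ do not depend on $d$. The vector $W^\circ\in\mathbb R^k$ is sub-Gaussian with $\mathbb EW^\circ W^{\circ\top}=I_k$, and $a\ne0$ almost surely.

Assumption 1(i) is the case most favorable to least squares. In part (ii), $f$ is the density of $q_1$ at zero and $\nu$ is the law of the covariates on the boundary. Part (iii) is the conclusion of Theorem 3.2 of [20], so it holds under Assumptions 1–4 of that paper.

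In Assumption 2, $W^\circ$ may contain an intercept, dummy variables, and variables on which $X$ or the sign of $q_2$ depends. The identity matrices are a normalization of $W$.

**Remark 2.1.** Both assumptions hold in the following example. Each $Z_j$ consists of a leading variable, an intercept and a standard Gaussian block. The two blocks, $q_1$, $q_2$ and $X$ are independent. The $q_j$ have Lipschitz densities that are positive at zero, and $Z_1,Z_2$ differ in law. Finally, $X=1$ and adjacent regimes have different means.

Let $\mathbb P_\theta$ be the law of the sample when $\gamma_{10}$ is replaced by
$$
\gamma_1(\theta)=\gamma_{10}+(Tf)^{-1}(0,\theta^\top)^\top,\qquad\theta\in\mathbb R^d,
$$
while the covariate law and the other parameters are unchanged. Estimators and regions are reported on the $\theta$ scale. For events $E_T(\theta)$, put
$$
\bar{\mathbb P}(E)=\limsup_{H\to\infty}\limsup_{T\to\infty}\frac1{\operatorname{vol}(B_H)}\int_{B_H}\mathbb P_\theta\{E_T(\theta)\}\,d\theta .
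$$
An upper bound on this average success probability also bounds the worst case over $\theta$. It is therefore a local asymptotic minimax bound.

## 3. Estimation and asymptotic efficiency

In this section we state the lower bound, construct an estimator that attains it, and compare the LSE with it.

### 3.1. The lower bound

Let $h_a(p)$ be the mutual information, in natural units, between $\iota\sim\text{Bernoulli}(p)$ and $a\iota+e$, where $e$ is an independent standard normal variable. Define
$$
c=\mathbb E_\nu\int_{-\infty}^{\infty}h_a\{\Phi(z)\}\,dz,\qquad \rho=d/c. \tag{3.1}
$$

**Theorem 3.1.** *Under Assumptions 1 and 2, for each $\epsilon\in(0,1)$,*
$$
\sup_{\check\theta}\ \bar{\mathbb P}\{\|\check\theta-\theta\|\le(1-\epsilon)\rho\}\to0\qquad\text{as }d\to\infty .
$$
*The supremum is over all sequences of estimators, including those that use $\beta_0$, $\sigma$, $\gamma_{20}$ and the covariate law.*

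On the original scale the bound is $d/(cfT)$. The Gaussian capacity bound gives $h_a(p)\le a^2p(1-p)/2$, so that $\rho\ge2\sqrt\pi\,d/\mathbb E_\nu a^2$. As the jump grows, $h_a$ tends to the binary entropy and $c$ tends to $1.806\ldots$. An error of length $\rho$ in the Gaussian block then misassigns about $\sqrt{2/\pi}\,\rho\approx0.442\,d$ of $T$ new observations, in agreement with the noiseless constant of [15].

### 3.2. The weighted centroid

Take any LSE and let $\hat\sigma^2=\mathbb M_T(\hat\beta,\hat\gamma_1,\hat\gamma_2)$. On the free coordinates of $\gamma_1$, define the probability density
$$
\tilde\pi(\gamma_1)\ \propto\ \exp\{-T\,\mathbb M_T(\hat\beta,\gamma_1,\hat\gamma_2)/(2\hat\sigma^2)\}\,\mathbf 1\{\|\gamma_1-\hat\gamma_1\|\le T^{-1}\log T\}. \tag{3.2}
$$
The *weighted centroid* is the mean of $\tilde\pi$, written $\tilde\theta$ on the local scale. It is a plug-in version of Pitman's estimator [16], and it requires neither $f$ nor $\nu$.

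**Theorem 3.2.** *Under Assumptions 1 and 2, there is for each $d$ a random vector $m$ such that $\tilde\theta-\theta_T\to m$ in distribution under $\mathbb P_{\theta_T}$, for every bounded sequence $\theta_T$. As $d\to\infty$, $\|m\|/\rho\to1$ in $L^j$ for every finite $j$.*

### 3.3. Inefficiency of least squares

The LSEs of $\gamma_1$ form a polyhedron. Its centroid is used in [20, 22], and a maximum-margin point is considered in [10]. The next theorem covers every such choice.

**Theorem 3.3.** *Under Assumptions 1 and 2, there is $\delta>0$, depending only on the law of $(W^\circ,a)$, such that*
$$
\sup_{\hat\theta}\ \bar{\mathbb P}\{\|\hat\theta-\theta\|\le(1+\delta)\rho\}\to0\qquad\text{as }d\to\infty,
$$
*where the supremum is over all rules for selecting an LSE.*

**Remark 3.1.** An efficient estimate leaves a number of observations proportional to $d$ close to the fitted boundary, on the side that fits them worse. In high dimension, one of them can be moved across without moving any other. Hence no point near an efficient estimate minimizes the criterion. The proof of this fact (Lemma C.2) applies unchanged to the limiting absolute deviation and Huber criteria, which prefer the same side for each observation.

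## 4. Confidence regions

We now turn to inference. Let $\tilde\Pi$ be the distribution with density (3.2). For $\alpha\in(0,1)$, define the highest-weight region
$$
\tilde{\mathcal C}_\alpha=\big\{v:\ \tilde\Pi\{v':\tilde\pi(v')>\tilde\pi(v)\}<1-\alpha\big\}.
$$

**Theorem 4.1.** *Suppose Assumptions 1 and 2 hold, and fix $\epsilon,\alpha\in(0,1)$.*

*(i) Uniformly over all sequences of regions $\mathcal C$,*
$$
\bar{\mathbb P}\{\theta\in\mathcal C,\ \operatorname{rad}(\mathcal C)\le(1-\epsilon)\rho/\sqrt e\}\to0\qquad\text{as }d\to\infty .
$$

*(ii) For every $d$ and every bounded sequence $\theta_T$, $\liminf_T\mathbb P_{\theta_T}(\theta_T\in\tilde{\mathcal C}_\alpha)\ge1-\alpha$. Moreover,*
$$
\lim_{d\to\infty}\limsup_{T\to\infty}\mathbb P_{\theta_T}\{\operatorname{rad}(\tilde{\mathcal C}_\alpha)>(1+\epsilon)\rho/\sqrt e\}=0 .
$$

The usual construction takes a set $K$ that contains the limiting error with probability $1-\alpha$ and reports $\check\theta-K$. Call $\check\theta$ *regular and isotropic* if $\check\theta-\theta$ has the same limit law under every $\mathbb P_\theta$, and this law is invariant under rotations of the last $d-k$ coordinates.

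**Theorem 4.2.** *Suppose Assumptions 1 and 2 hold. The least squares centroid and the weighted centroid are regular and isotropic. For each $d$, let $\Delta$ be the limiting error of any regular and isotropic estimator, and let $K$ be a nonrandom Borel set. If $\liminf_d\mathbb P(\Delta\in K)>0$, then $\operatorname{rad}(K)\ge\{1-o(1)\}\rho$.*

The smoothed regression bootstrap of [20] estimates the law of $\Delta$. By Theorem 4.2, even exact knowledge of this law gives regions whose volume is at least $e^{d/2-o(d)}$ times that of $\tilde{\mathcal C}_\alpha$. Radii scale as $1/T$, so matching $\tilde{\mathcal C}_\alpha$ takes asymptotically at least $\sqrt e\approx1.65$ times as many observations. Centering at the efficient estimator does not remove this loss.

## 5. Discussion

Under Assumptions 1 and 2, the single integral (3.1) determines both the best estimation error and the best confidence volume. The factor $\sqrt e$ between the two radii does not depend on the jump.

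Several questions remain. Theorem 3.3 does not give the best value of $\delta$. The results take $T\to\infty$ first, and do not say how large $T$ must be relative to $d$. The region $\tilde{\mathcal C}_\alpha$ need not be convex, so its smaller volume need not give shorter intervals for single coefficients. We make no claim about the cost of integrating (3.2). Finally, the scaling identity (B.1) does not use the Gaussian design, which suggests studying other designs by the same route.

## Supplementary material

We use the following standard results.

- The multivariate Mecke formula for Poisson processes [11, Theorem 4.4].
- The Poisson Poincaré inequality $\operatorname{Var}F\le\mathbb E\int(D_xF)^2\mu(dx)$, where $\mu$ is the intensity and $D_xF$ is the effect of adding the point $x$ [11, Theorem 18.7], and the Gaussian Poincaré inequality.
- The I-MMSE formula [7]: if $\mathbb E\|V\|^2<\infty$ and $G$ is an independent standard normal vector, then $I(V;\sqrt\lambda V+G)=\frac12\int_0^\lambda\mathbb E\|V-\mathbb E(V\mid\sqrt sV+G)\|^2ds$.

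Constants $C$ do not depend on $d$. Outside Lemma A.2 and its applications, limits are taken as $d\to\infty$. Superscripts $\circ$ and $*$ denote the first $k$ and the last $d-k$ coordinates.

### A. The limit experiment

Write $x=(u,w,a)$, $\Lambda(dx)=du\,\nu(dw,da)$ and $1_x(v)=\mathbf 1(u+w^\top v>0)$. We view $x$ as a hyperplane in parameter space. The hyperplanes separating $v$ from $v'$ have $\Lambda$-measure $\mathbb E|w^\top(v-v')|\le\|v-v'\|$.

Under the parameter $\theta$, we observe a Poisson process $N$ with intensity $\Lambda$. Each point carries a response $y=a1_x(\theta)+e$, with independent standard normal errors $e$. We also observe $\xi=\sqrt\lambda\theta+G$, where $G\sim N(0,I_d)$ and $\lambda=\kappa/d$ for a fixed $\kappa\ge0$. The regression problem corresponds to $\kappa=0$; positive $\kappa$ is needed for Lemma B.4.

For the data $\omega=(N,\xi)$, the likelihood ratio of $v$ to $0$ is
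$$
L(v)=L_N(v)\,e^{\sqrt\lambda\xi^\top v-\lambda\|v\|^2/2},\qquad
\log L_N(v)=\sum_{x\in N}\{1_x(v)-1_x(0)\}(ay-a^2/2).
$$
Unless stated otherwise, $\theta=0$. Each hyperplane separating $0$ from $v$ then contributes to $\log L_N(v)$ a term $\ell_x$ with conditional law $N(-a^2/2,a^2)$.

Let $\mathcal Z=\int L(v)\,dv$, and let $\Pi$ have density $\pi=L/\mathcal Z$. Given $\omega$, let $V,V'$ be independent draws from $\Pi$, and write $\langle\cdot\rangle$ for averages over them. Put
$$
m=\langle V\rangle,\qquad\Sigma=\operatorname{Cov}_\Pi(V),\qquad R^2=\operatorname{tr}\Sigma,\qquad p_x=\langle1_x(V)\rangle .
$$
The shift $\tau_v$ replaces $u$ by $u+w^\top v$ and $\xi$ by $\xi-\sqrt\lambda v$. It maps the law of $\omega$ under $v$ to its law under $0$. We shall use twice the inequality
$$
|\log(1-p+pe^{\ell})|\le p(e^{|\ell|}-1),\qquad0\le p\le1, \tag{A.1}
$$
which holds because the logarithm lies between $p\ell$ and $p(e^\ell-1)$.

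**Lemma A.1.**

*(i) Almost surely $\mathcal Z<\infty$, and the set $\mathcal G$ of maximizers of $L_N$ is one bounded cell of the hyperplane arrangement, with part of its boundary.*

*(ii) $(\tau_V\omega,-V)$ has the same law as $(\omega,V)$.*

*(iii) $\mathbb E\|V\|^j\le C_jd^j$ for all $j\ge1$, uniformly in $\kappa$.*

*(iv) $\operatorname{Var}(\log\mathcal Z)\le Cd$.*

*Proof.* (i) We have
$$
\mathbb EL_N(v)^{1/2}=\exp\big[-\mathbb E\{(1-e^{-a^2/8})|w^\top v|\}\big]\le e^{-b\|v\|}
$$
with $b>0$ independent of $d$. Indeed, $\mathbb P(|w^\top v|\ge\|v\|/2)$ is bounded below by the Paley–Zygmund inequality, and $a\neq0$. Hence $\int L_N^{1/2}$ has finite mean. Every cell therefore has finite volume and, being open and convex, is bounded.

Since $u$ has Lebesgue intensity, hyperplanes through a common point almost surely have linearly independent normals. Thus every $v$ has the sign pattern of a cell whose closure contains it. That cell has a vertex $z$ with $\|z\|\ge\|v\|$. Then $L_N(v)^{1/2}$ is at most $L_N(z)^{1/2}$, computed without the $d$ hyperplanes through $z$, times the product of $\max(1,e^{\ell_x/2})$ over those hyperplanes. Each of these factors has conditional mean at most 2.

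Sum over vertices by the Mecke formula, and change variables from $(u_1,\dots,u_d)$ to $z$. Hadamard's inequality gives $\mathbb E|\det(w_1,\dots,w_d)|\le d^{d/2}$, so
$$
\mathbb E\sup_{\|v\|\ge r}L_N(v)^{1/2}\le\frac{2^dd^{d/2}}{d!}\int_{\|z\|\ge r}e^{-b\|z\|}dz\le C^de^{-br/2}. \tag{A.2}
$$
Here we used $\int e^{-b\|z\|/2}dz=d!\,(2/b)^d\operatorname{vol}(B_1)$ and $d^{d/2}\operatorname{vol}(B_1)\le(2\pi e)^{d/2}$.

So $L_N$ vanishes at infinity and attains its maximum. Its values on distinct cells are almost surely distinct. Also $\mathcal Z\le e^{\|G\|^2/2}\sup L_N^{1/2}\int L_N^{1/2}$. Together with Jensen's inequality on $B_1$, this shows that $\log\mathcal Z\in L^2$.

(ii) The shifted data have likelihood $L(\cdot+v)/L(v)$, so $\pi_{\tau_v\omega}(-v)=1/\mathcal Z(\omega)$. For $g\ge0$,
$$
\mathbb E_0\!\int g(\tau_v\omega,-v)\frac{L(v)}{\mathcal Z}dv
=\int\mathbb E_v\{g(\tau_v\omega,-v)\pi_{\tau_v\omega}(-v)\}dv
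=\mathbb E_0\!\int g(\omega,-v)\pi(-v)dv .
$$

(iii) Let $M(\omega)=\sup_{v\in\mathcal G}\|v\|$. Since $L_N(0)=1$, (A.2) gives $\mathbb P(M>r)\le C^de^{-br/2}$. Now $\|V\|\le M(\omega)+M(\tau_V\omega)$, and the two terms have the same law by (ii).

(iv) Adding a point $x$ changes $\log\mathcal Z$ by $\log(1-p+pe^{\ell_x})$, where $p=|p_x-1_x(0)|$. The gradient of $\log\mathcal Z$ in $G$ is $\sqrt\lambda m$. By (A.1), the boundedness of $a$ and the two Poincaré inequalities, the variance is at most $C\,\mathbb E\|V\|+\lambda\mathbb E\|m\|^2\le Cd$. ∎

**Lemma A.2.** *Fix $d$, let $\kappa=0$, and let $T\to\infty$.*

*(i) For bounded $\theta_T$, the sample and the limit experiment with parameter $\theta_T$ can be coupled as follows. With probability tending to one, the LSEs of $\theta$ form exactly $\mathcal G$, and $\tilde\pi$ is constant on each cell within its support. In probability, this support exhausts $\mathbb R^d$ and $\tilde\pi/\pi\to1$ uniformly on it.*

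*(ii) Let $\mathcal A(\omega)$ be a family of sets with $\mathcal A(\tau_v\omega)=\mathcal A(\omega)-v$. Let $S_T$ be a set computed from the sample. Suppose that, under each $\theta$ and with probability tending to one, $S_T$ is empty or belongs to $\mathcal A(\omega)$. Then*
$$
\bar{\mathbb P}(\theta\in S_T)\le\mathbb E\sup_{A\in\mathcal A(\omega)}\Pi(A).
$$

*Proof.* (i) Put $u_t=Tfq_{1,t}$. Let $y_t=(Y_t-X_t^\top\beta_{20})/\sigma$ if $q_{2,t}>0$, and use $\beta_{30}$ in place of $\beta_{20}$ otherwise. The exact likelihood ratio $L_T$ is given by the formula for $L_N$ with the points $(u_t,W_t,a_t,y_t)$.

By Assumption 1(ii) and Poisson approximation of the binomial, the points with $|u|\le\log^3T$ and their errors can be made to coincide in the two experiments, except with probability $O(T^{-1}\log^6T)$. By the sub-Gaussian tails, with probability tending to one no other hyperplane of either experiment meets $B_{2f\log T}$. On this event, which does not involve $\theta$, we have $L_T=L$ on that ball.

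Since $\mathbb E_0L(\theta)^2\le e^{C\|\theta\|}$, Le Cam's first lemma shows that $\mathbb P_{\theta_T}$ is contiguous to $\mathbb P_0$. Assumption 1(iii) therefore holds under $\mathbb P_{\theta_T}$.

Only $O_p(\log^3T)$ observations satisfy $Tf|q_{j,t}|\le\log^3T$ for some $j$. With probability tending to one, none satisfies this for both $j$, and $\hat\gamma_j$ gives the correct sign to every observation outside the $j$th strip. It follows that $\hat\sigma^2=\sigma^2+O_p(T^{-1/2})$. It also follows that the exponent in (3.2), minus its value at $\gamma_{10}$, differs from $\log L_T$ by $O_p(T^{-1/2}\log^4T)$, uniformly on $B_{2f\log T}$. This proves the claims about $\tilde\pi$.

Every LSE is bounded in probability and maximizes its own exponent. In any fixed ball containing $\mathcal G$, the best cell beats the others by a positive amount. Hence all LSEs lie in $\mathcal G$ with probability tending to one. Conversely, all points of $\mathcal G$ give the same partition of the sample.

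(ii) Give $\theta$ the uniform prior on $B_H$. On the coupling event the posterior is $\Pi(\cdot\mid B_H)$, and $\Pi(A\mid B_H)\le\Pi(A)+\Pi(B_H^c)$. By equivariance, the average success probability is at most
$$
\mathbb E\sup_{A\in\mathcal A(\omega)}\Pi(A)+\frac1{\operatorname{vol}(B_H)}\int_{B_H}\mathbb P(\|V+\theta\|>H)\,d\theta+o(1).
$$
The second term vanishes as $H\to\infty$. ∎

### B. The radius and entropy of the posterior

Fix $\eta\in(0,1)$. Given $(\omega,V)$, draw fresh data $\omega'=(N',\xi')$ with parameter $V$, intensity $\eta\Lambda$ and precision $\lambda'=(2\eta+\eta^2)\lambda$. Let $L'$ be their likelihood ratio.

By Lemma A.1(ii), the pooled data shifted by $\tau_V$ form an experiment with parameter $0$, intensity $(1+\eta)\Lambda$ and precision $(1+\eta)^2\lambda$. Rescaling $u$ shows that its likelihood has the law of $v\mapsto L\{(1+\eta)v\}$. The information density
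$$
J=\log\frac{L'(V)}{\langle L'\rangle}=\log\mathcal Z(\tau_V\omega)-\log\mathcal Z\{\tau_V(\omega,\omega')\}
$$
therefore satisfies, by Lemma A.1(iv),
$$
I(V;\omega'\mid\omega)=\mathbb EJ=d\log(1+\eta),\qquad\operatorname{Var}J\le Cd. \tag{B.1}
$$
Define
$$
\mathcal I=\int h_a(p_x)\,\Lambda(dx)+\lambda R^2,\qquad
\Gamma^2=\iint a'^2\operatorname{Cov}_\Pi\{1_x(V),1_{x'}(V)\}^2\,\Lambda(dx)\Lambda(dx').
$$

**Lemma B.1.** *$\mathbb E\,\mathcal I\le d$ and $\mathbb E\Gamma^2\le Cd$.*

*Proof.* Let $\Lambda(D)<\infty$. The positions of the points of $N'$ are independent of $(\omega,V)$. Discard the points outside $D$, and count only the event that exactly one point remains. This gives
$$
I(V;N'\mid\omega)\ge\eta e^{-\eta\Lambda(D)}\,\mathbb E\int_Dh_a(p_x)\,d\Lambda .
$$
The pooled posterior has mean total variance $(1+\eta)^{-2}\mathbb ER^2$. The I-MMSE formula and the monotonicity of its integrand give $I(V;\xi'\mid\omega,N')\ge\frac12\lambda'(1+\eta)^{-2}\mathbb ER^2$. Add the two bounds, use (B.1) and divide by $\eta$. Letting $\eta\to0$ and then enlarging $D$ proves the first claim.

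Next, let $s=\mathbb E\int p_x(1-p_x)\,d\Lambda\le\frac12\mathbb E\|V-V'\|\le Cd$. For the pooled probabilities $p_x^+$, the same quantity is $s/(1+\eta)$. Hence
$$
\int\mathbb E(p_x^+-p_x)^2\,d\Lambda=\eta s/(1+\eta).
$$
Discarding part of the fresh data can only decrease the left side.

Given $\omega$, a single response at $x'$ has variance at most $1+a'^2/4$. Its covariance with $1_x(V)$ is $a'\operatorname{Cov}_\Pi(1_x,1_{x'})$. By the Cauchy–Schwarz inequality, it changes $p_x$ in mean square by at least $C^{-1}a'^2\operatorname{Cov}_\Pi(1_x,1_{x'})^2$. The same one-point argument now gives $\mathbb E\Gamma^2\le Cs$. ∎

**Lemma B.2.** *Let $\Psi$ be the class of functions satisfying $|\psi(x)|\le1+|w^\top n|+|u|/d$ for some unit vector $n$.*

*(i) $\mathbb E\sup_{\psi\in\Psi}\operatorname{Var}_\Pi\big[\int\psi(x)\{1_x(V)-1_x(0)\}\,d\Lambda\big]=o(d^2)$.*

*(ii) $\mathbb E\|\Sigma\|_{\rm op}=o(d^2)$ and $\|V-m\|^2=R^2+o_p(d^2)$.*

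*(iii) If $w_1,w_2$ are independent draws from $\nu$, independent of $\omega$, then for each $t\in\mathbb R^2$,*
$$
\big\langle\exp\{i(t_1w_1+t_2w_2)^\top(V-m)/d\}\big\rangle-\exp\{-\|t\|^2R^2/(2d^2)\}\to0\quad\text{in probability}.
$$

*(iv) $\int h_a(p_x)\,d\Lambda=cR+o_p(d)$.*

*Proof.* (i) Split the integral over $D=\{|u|\le Kd,\ |a|\ge1/K\}$ and its complement, where $K\ge1$. By the Cauchy–Schwarz inequality, the part over $D$ has variance at most $K\Gamma\int_D\psi^2d\Lambda\le CK^4\Gamma d$. This bound has mean $O(K^4d^{3/2})$.

A hyperplane separating $0$ from $V$ has $|u|\le|w^\top V|$. By the Cauchy–Schwarz and Chebyshev inequalities, the other part is at most
$$
C(1+\|V\|/d)\,\|V\|\,\big\{\|V\|/(Kd)+\nu(|a|<1/K)^{1/2}\big\}
$$
in absolute value. This bound has mean square at most $Cd^2\{K^{-2}+\nu(|a|<1/K)\}$. Let $d\to\infty$ and then $K\to\infty$.

(ii) For $\psi=w^\top n$ the integral in (i) equals $n^\top V$. For $\psi=-2u/d$ it equals $\|V\|^2/d$. The first choice gives the claim about $\Sigma$. Both choices together give the second claim, because $\|V-m\|^2=\|V\|^2-2m^\top V+\|m\|^2$ has posterior mean $R^2$.

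(iii) This is the argument of Diaconis and Freedman [5]. Since $\mathbb E\|V^\circ-m^\circ\|^2\le k\,\mathbb E\|\Sigma\|_{\rm op}=o(d^2)$, we may take $w_1,w_2$ to be standard Gaussian in $\mathbb R^d$. With $b=\|t\|^2/(2d^2)$, the mean square of the difference, given $\omega$, is
$$
\langle e^{-b\|V-V'\|^2}\rangle-2e^{-bR^2}\langle e^{-b\|V-m\|^2}\rangle+e^{-2bR^2}.
$$
We have $\langle\{(V-m)^\top(V'-m)\}^2\rangle\le\|\Sigma\|_{\rm op}R^2$. So (ii) gives $\|V-V'\|^2=2R^2+o_p(d^2)$, and the display tends to zero.

(iv) Substituting $u=zd-w^\top m$ gives
$$
\frac1d\int h_a(p_x)\,d\Lambda=\mathbb E_\nu\int h_a\big[\Pi\{z+w^\top(V-m)/d>0\}\big]\,dz .
$$
By (iii) and the tightness of $R/d$, for each $z\ne0$ the argument of $h_a$ differs from $\Phi(zd/R)$ by $o_p(1)$. With either argument, $h_a$ has mean at most $C\min(1,z^{-2})$, by $h_a(p)\le Cp(1-p)$ and Chebyshev's inequality. Dominated convergence completes the proof. ∎

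**Lemma B.3.** *Let $r_\kappa$ be the positive root of $cr+\kappa r^2=1$. Then $R/d$, $\|V-m\|/d$ and $\|m\|/d$ tend to $r_\kappa$ in every $L^j$, $j<\infty$.*

*Proof.* We compare $J$ with the log-likelihood ratio against a product prediction of the fresh data:
$$
S=\sum_{x\in N'}\log\frac{\phi\{y-a1_x(V)\}}{p_x\phi(y-a)+(1-p_x)\phi(y)}+\frac12\|\xi'-\sqrt{\lambda'}m\|^2-\frac12\|\xi'-\sqrt{\lambda'}V\|^2 .
$$
Apply (A.1) with $p=|1_x(V)-p_x|$. It shows that the sum converges absolutely, and that
$$
\mathbb E\operatorname{Var}(S\mid\omega,V)\le C\,\mathbb E\|V-V'\|+\lambda'\mathbb ER^2\le Cd .
$$
The conditional mean is
$$
\mathbb E(S\mid\omega,V)=\eta\int\big[h_a(p_x)+\psi(x)\{1_x(V)-p_x\}\big]\,d\Lambda+\tfrac12\lambda'\|V-m\|^2 .
$$
Here $\psi(x)$ is the difference between the Kullback–Leibler divergences of $\phi(\cdot-a)$ and of $\phi$ from the mixture, so $|\psi|\le a^2/2$. Lemma B.2(i) and (ii) give
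$$
S\le\eta(1+\eta/2)\,\mathcal I+o_p(d). \tag{B.2}
$$

The variable $S_0=S-\log L'(V)$ depends only on $(\omega,\omega')$. Given $\omega$, the fresh data have density $\langle L'\rangle$ with respect to their law under parameter $0$. Under that law, $e^{-S_0}$ is a product of conditionally independent factors of mean one. Fatou's lemma therefore gives
$$
\mathbb Ee^{J-S}=\mathbb E\{e^{-S_0}/\langle L'\rangle\}\le1,
$$
so $J\le S+O_p(1)$. With (B.1) and (B.2),
$$
\frac{\mathcal I}d\ge\frac{\log(1+\eta)}{\eta(1+\eta/2)}-o_p(1)\qquad\text{for every }\eta\in(0,1).
$$
Since $\mathcal I\ge0$ and $\mathbb E\,\mathcal I\le d$, it follows that $\mathcal I/d\to1$ in probability.

By Lemma B.2(iv), $c(R/d)+\kappa(R/d)^2\to1$, so $R/d\to r_\kappa$. Lemma B.2(ii) gives the same limit for $\|V-m\|/d$. By Lemma A.1(ii), $m-V$ has the law of $m$. Uniform integrability follows from Lemma A.1(iii). ∎

**Lemma B.4.** *For $\kappa=0$, $-\log\pi(V)=\log\operatorname{vol}(B_{\rho/\sqrt e})+o_p(d)$.*

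*Proof.* Let $F(\kappa)=\mathbb E\log\mathcal Z$. Since $\pi(V)=1/\mathcal Z(\tau_V\omega)$, Lemma A.1 gives $-\log\pi(V)=F(0)+O_p(\sqrt d)$.

As in (B.1), $F(0)-F(\kappa)$ is the information supplied by a fresh Gaussian observation of precision $\kappa/d$. The I-MMSE formula, Lemma B.3 and dominated convergence give
$$
\frac{F(0)-F(\kappa)}d\to\frac12\int_0^\kappa r_s^2\,ds=-\log(cr_\kappa)-\frac{1-cr_\kappa}2 .
$$
The integral is evaluated by substituting $s=(1-cr)/r^2$.

Let $\langle\cdot\rangle_\xi$ denote the posterior average based on $\xi$ alone. A Gaussian integral gives
$$
F(\kappa)=\frac d2\log\frac{2\pi ed}{\kappa}+\mathbb E\log\langle L_N\rangle_\xi .
$$
By Jensen's inequality, the last term is at most zero and at least $\mathbb E\langle\log L_N\rangle_\xi\ge-Cd/\sqrt\kappa$, with $C$ independent of $\kappa$.

Let $d\to\infty$ and then $\kappa\to\infty$, so that $r_\kappa\to0$ and $\kappa r_\kappa^2\to1$. We obtain
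$$
F(0)/d=\tfrac12\log(2\pi ed/c^2)-\tfrac12+o(1).
$$
By Stirling's formula, this equals $d^{-1}\log\operatorname{vol}(B_{\rho/\sqrt e})+o(1)$. ∎

### C. The least squares cell

From now on $\kappa=0$. The *margin* of $x$ at $v$ is $z_x(v)=(u+w^\top v)/\rho$. Call $x$ *negative* if $ay<a^2/2$. Changing $1_x$ from one to zero at a negative point increases $L$.

**Lemma C.1.** *Fix $K>0$. There are finite measures $\mu_K$ and $\mu_K^-$ on $\mathbb R$, without atoms and with full support, such that for every interval $I$,*
$$
d^{-1}\#\{x\in N:|u|\le K\rho,\ z_x(m)\in I\}\to\mu_K(I)\quad\text{in probability}.
$$
*The same holds with $\mu_K^-$ when only negative points are counted.*

*Proof.* Add to $N$ two independent points $x_1,x_2$, with $u_i/\rho$ uniform on $[-K,K]$, $(w_i,a_i)\sim\nu$, and responses drawn under parameter $0$. Let $\Pi$ and $m$ refer to the original data, let $m^+$ be the new posterior mean, and put $\zeta_i=z_{x_i}(m)$.

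We have $\|m\|/\rho\to1$. Also $m^\circ=o_p(d)$, because $m$ has the law of $m-V$. Hence the vectors $(u_i/\rho,a_i,y_i,\zeta_i)$ converge jointly to two independent copies of a vector in which $\zeta-u/\rho$ is standard normal and independent of the first three entries.

By Bayes' formula,
$$
z_{x_i}(m^+)=\frac{\big\langle z_{x_i}(V)\prod_{j=1}^2\phi[y_j-a_j\mathbf 1\{z_{x_j}(V)>0\}]\big\rangle}{\big\langle\prod_{j=1}^2\phi[y_j-a_j\mathbf 1\{z_{x_j}(V)>0\}]\big\rangle}.
$$
By Lemmas B.2(iii) and B.3, the law of $(z_{x_j}(V)-\zeta_j)_{j=1,2}$ under $\Pi$ converges weakly in probability to $N(0,I_2)$. Its second moments are bounded in probability. The weights are bounded, positive, and continuous off two lines. Therefore
$$
z_{x_i}(m^+)=g(\zeta_i,a_i,y_i)+o_p(1),
$$
where $g(\zeta,a,y)$ is the mean of the density proportional to $\phi(z-\zeta)\phi\{y-a\mathbf 1(z>0)\}$.

The function $g$ is continuous. Its derivative in $\zeta$ is the variance of that density, and $g-\zeta$ is bounded for fixed $(a,y)$. So $g(\cdot,a,y)$ is an increasing bijection of $\mathbb R$. Given $(a,y)$, the limiting margin thus has no atoms and has full support. A point is negative with positive probability.

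The same calculation applies with one added point. The Mecke formula for one and two points now shows that each normalized count has a convergent mean and a vanishing variance. ∎

**Lemma C.2.** *There is $\delta_0\in(0,1/2)$ such that $\mathbb P(\inf_{v\in\mathcal G}\|v-m\|\ge\delta_0\rho)\to1$.*

*Proof.* *Step 1: bounds on the normals.* Divide $N$ into the shells $N_0=\{|u|\le\rho\}$ and $N_j=\{2^{j-1}\rho<|u|\le2^j\rho\}$, $j\ge1$. We use Poisson tail bounds and the norm bound for matrices with independent sub-Gaussian rows [19, Theorem 5.39]. They give $C_0\ge1$ such that, with probability tending to one, $\|m\|\le3\rho/2$ and, for all $j$ and $v$,
$$
|N_j|\le C_02^jd,\qquad\sum_{x\in N_j}(w^\top v)^2\le C_02^jd\|v\|^2,\qquad\max_{x\in N_j}\|w\|^2\le C_0(1+j)d. \tag{C.1}
$$

Given $j_0\ge2$ and $\vartheta\in(0,1)$, call the shells with $j\le j_0$ *inner*. Call a subset of $N$ *admissible* if it has at most $\vartheta d$ points in the inner shells and at most $64C_02^{-j}d$ points in $N_j$ for each $j>j_0$. Under the first bound in (C.1), the logarithm of the number of admissible sets is at most
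$$
\vartheta d\log(eC_02^{j_0+1}/\vartheta)+\sum_{j>j_0}64C_02^{-j}d\,\log(e4^j/64).
$$
Choosing $j_0$ large and then $\vartheta$ small makes this an arbitrarily small multiple of $d$. It also makes every admissible set have at most $d/4$ points.

Condition on the coordinates $u$, and fix an admissible set $A$ and a point $x\in N_0$. The squared distance from $w_x^*$ to the span of $\{w_{x'}^*:x'\in A\setminus\{x\}\}$ is chi-squared with at least $3d/4-k$ degrees of freedom. It is below $d/4$ with probability at most $e^{-c_0d}$, for an absolute $c_0>0$ and large $d$. By a union bound, we can fix $j_0$ and $\vartheta$ so that, with probability tending to one,
$$
\text{all these squared distances are at least }d/4. \tag{C.2}
$$

*Step 2: margins near $m$.* Put $C_1=2\sqrt{C_0(1+j_0)}$. Choose $\epsilon>0$ so small that $2\epsilon\sqrt{C_0(1+j)}\le2^{j-2}$ for all $j>j_0$, and $\mu_{2^{j_0}}([-2C_1\epsilon,2C_1\epsilon])<\vartheta/2$. By Lemma C.1, there is $\vartheta'>0$ such that, with probability tending to one:

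- at most $\vartheta d/2$ inner points have $|z_x(m)|\le2C_1\epsilon$;
- at least $\vartheta'd$ negative points of $N_0$ have $z_x(m)\in(\epsilon/3,2\epsilon/3)$.

Work on the intersection of all these events, and let $\|v-m\|\le\delta_0\rho$. By (C.1), at most $9C_02^{j_0+1}\delta_0^2d/\epsilon^2$ inner points have $|z_x(v)-z_x(m)|>\epsilon/3$. Choose $\delta_0<1/2$ so that this number is below $\min(\vartheta/2,\vartheta')\,d$. Then at most $\vartheta d$ inner points have $|z_x(v)|\le C_1\epsilon$, and some negative $x_0\in N_0$ has $z_{x_0}(v)\in(0,\epsilon)$.

*Step 3: crossing one hyperplane.* Let $A$ consist of the inner points with $|z_x(v)|\le C_1\epsilon$ and the points of $N_j$, $j>j_0$, with $|z_x(v)|\le2^{j-2}$. A point of the second kind has $|w^\top v|\ge2^{j-2}\rho$. Since $\|v\|\le2\rho$, (C.1) allows at most $64C_02^{-j}d$ such points in $N_j$. Thus $A$ is admissible.

Let $b$ be the component of $w_{x_0}^*$ orthogonal to $\{w_x^*:x\in A\setminus\{x_0\}\}$, with $k$ zeros prefixed. Set
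$$
v'=v-\epsilon\rho\,b/\|b\|^2 .
$$
The margin of $x_0$ falls by $\epsilon$ and becomes negative. The other margins in $A$ are unchanged. By (C.1) and (C.2), the margin of a point of $N_j$ changes by at most $2\epsilon\sqrt{C_0(1+j)}$, so no point outside $A$ changes side. Hence $L(v')>L(v)$, and $v\notin\mathcal G$. ∎

### D. Proofs of the theorems

*Proof of Theorem 3.1.* For $v\in\mathbb R^d$, let $n$ be a unit vector parallel to $v^*-m^*$. Then
$$
\|V^*-v^*\|^2\ge\|V^*-m^*\|^2-\{n^\top(V^*-m^*)\}^2 .
$$
The first term on the right is $\rho^2\{1+o_p(1)\}$ by Lemmas B.2(ii) and B.3. The second has posterior mean at most $\|\Sigma\|_{\rm op}$, whatever $v$ is. Therefore
$$
\mathbb E\sup_v\Pi\{\|V^*-v^*\|\le(1-\epsilon)\rho\}\to0 .
$$
Lemma A.2(ii) gives
$$
\sup_{\check\theta}\bar{\mathbb P}\{\|\check\theta^*-\theta^*\|\le(1-\epsilon)\rho\}\to0, \tag{D.1}
$$
which implies the theorem. ∎

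*Proof of Theorem 3.2.* By Lemma A.2(i), $\tilde\theta$ differs from the mean of $\Pi$ by $o_p(1)$ as $T\to\infty$. Under $\theta_T$, that mean minus $\theta_T$ has the law of $m$ under parameter $0$. Apply Lemma B.3 with $r_0=1/c$. ∎

*Proof of Theorem 3.3.* Suppose $\|v-m\|\ge\delta_0\rho$. By Chebyshev's inequality, $|(V-m)^\top(v-m)|\le\|v-m\|^2/4$ outside a set of $\Pi$-probability at most $16\|\Sigma\|_{\rm op}/(\delta_0\rho)^2$. In that case,
$$
\|V-v\|^2\ge\|V-m\|^2+\delta_0^2\rho^2/2 .
$$
With $\delta=\delta_0^2/8$, Lemmas B.2(ii), B.3 and C.2 give
$$
\mathbb E\sup_{v\in\mathcal G}\Pi\{\|V-v\|\le(1+\delta)\rho\}\to0 .
$$
Apply Lemma A.2 to the balls of this radius centered in $\mathcal G$. ∎

*Proof of Theorem 4.1.* Write $\mathcal V(s)=\operatorname{vol}(B_{s\rho/\sqrt e})$.

(i) If $\operatorname{vol}(A)\le\mathcal V(1-\epsilon)$, then
$$
\Pi(A)\le\Pi\{\pi>1/\mathcal V(1-\epsilon/2)\}+\Big(\frac{1-\epsilon}{1-\epsilon/2}\Big)^d .
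$$
The right side has vanishing mean by Lemma B.4. Apply Lemma A.2(ii), with $S_T=\mathcal C$ when $\operatorname{vol}(\mathcal C)\le\mathcal V(1-\epsilon)$ and $S_T=\emptyset$ otherwise.

(ii) Distinct cells have distinct likelihoods. So Lemma A.2(i) shows that $\tilde\Pi\{\tilde\pi>\tilde\pi(\theta_T)\}$ converges in law, as $T\to\infty$, to $\Pi\{L>L(0)\}$. By Lemma A.1(ii), this limit has the law of $\Pi\{L>L(V)\}$, which is stochastically no larger than a uniform variable on $[0,1]$. The portmanteau theorem gives the coverage claim.

Let $t_0=1/\mathcal V(1+\epsilon)$. By Lemma B.4, $\Pi(\pi>2t_0)>1-\alpha/2$ with probability tending to one as $d\to\infty$. On this event, Lemma A.2(i) gives $\tilde\Pi(\tilde\pi>t_0)\ge1-\alpha$, except with probability vanishing as $T\to\infty$. Then $\tilde{\mathcal C}_\alpha\subset\{\tilde\pi>t_0\}$, and this set has volume at most $1/t_0$. ∎

*Proof of Theorem 4.2.* By Lemma A.2(i), the two centroids converge to the centroid of $\mathcal G$ and the mean of $\Pi$. Both limits are equivariant under translations and under rotations of the Gaussian block. This proves the first claim.

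Suppose that $\operatorname{rad}(K)\le(1-2\epsilon)\rho$ along a subsequence of dimensions, and put $r=(1-\epsilon)\rho$. Regularity, (D.1) and Fatou's lemma give $\mathbb P(\|\Delta^*\|<r)\to0$.

The samples under $\mathbb P_0$ and $\mathbb P_v$ can be taken equal unless some observation separates $0$ from $v$. That event has limiting probability at most $\|v\|$. Total variation is lower semicontinuous under weak convergence, so the laws of $\Delta$ and $\Delta+v$ are within $\|v\|$ in total variation. Let $U$ be independent of $\Delta$ and uniform on the product of the balls of radius $\eta$ in $\mathbb R^k$ and $\mathbb R^{d-k}$. Then
$$
\mathbb P(\Delta\in K)\le\mathbb P(\Delta+U\in K)+2\eta .
$$

Given $\Delta^\circ$ and $\|\Delta^*\|=s\ge r$, the vector $\Delta^*$ is uniform on a sphere in $\mathbb R^{d-k}$, whose area we denote by $A(s)$. By monotonicity of surface area for convex bodies, the part of this sphere inside any ball of radius $\eta$ has area at most $A(\eta)$. The conditional density of $\Delta+U$ is therefore at most $C_\eta d/A(r)$. Since $\log A(r)=\log\operatorname{vol}(B_r)+o(d)$,
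$$
\mathbb P(\Delta\in K)\le\mathbb P(\|\Delta^*\|<r)+2\eta+e^{o(d)}\Big(\frac{1-2\epsilon}{1-\epsilon}\Big)^d .
$$
Letting $d\to\infty$ and then $\eta\to0$ contradicts $\liminf_d\mathbb P(\Delta\in K)>0$. ∎
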